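# Pessimistic Model-based Offline Reinforcement Learning without Realizability: The Optimal Approximation Factor Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uehara and Sun (2021) proved that a model class containing the true transition kernel is enough to compete with every policy covered by an offline dataset. We remove the assumption that the class contains the truth, and we determine the exact worst-case cost of doing so. Let $H=(1-\gamma)^{-1}$, and suppose that some member of a class $\mathcal M$ is uniformly within total variation distance $\epsilon$ of the true kernel. Our algorithm, *Error-Penalized Pessimistic Policy Optimization (EPPO)*, has suboptimality
$$4\gamma H^2\epsilon+O\Big(\sqrt{H^3C\ln(n|\mathcal M|/\delta)/n}\Big)$$
against every policy, Markovian or not, whose density ratio with respect to the data is at most $C$. It knows neither $\epsilon$ nor $C$, and the model error is not multiplied by coverage. No algorithm can lower the constant $4$, and the second term is minimax optimal up to a logarithm. In contrast, pessimism around the maximum likelihood estimator can lose order $\min\{H^2C\epsilon,H\}$ with any choice of radius. We also replace $\ln|\mathcal M|$ by an empirical entropy, which gives optimal nonparametric rates, and we show that model error measured in $L_p$ is amplified by a factor of order exactly $C^{1/p}$.

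## 1 Introduction

In offline Reinforcement Learning (RL), a policy must be chosen from logged transitions alone. Logs usually reach only part of the state-action space, so a reasonable goal is to match each policy that the logs cover.

Uehara and Sun (2021) achieved this goal for general model classes. Their algorithm, Constrained Pessimistic Policy Optimization (CPPO), maximizes the smallest value over a set of models around the maximum likelihood estimator (MLE). Their main theorem states that if $P^\star\in\mathcal M$, then for all comparators $\pi^*$,
$$V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le cH^2\sqrt{C^\dagger_{\pi^*}\ln(c|\mathcal M|/\delta)/n}.\tag{1}$$
Here $C^\dagger_{\pi^*}$ is a model-based coefficient, bounded by the density ratio $C_{\pi^*}$. Wang et al. (2024) later proved a variance-dependent bound with the optimal horizon dependence, in the episodic setting.

Both results assume realizability, $P^\star\in\mathcal M$, which a learned simulator rarely satisfies. There are two obstacles to dropping it. First, a model can fit well on average while placing all its error on the comparator's path, so that a change of measure multiplies the error by a power of $C_{\pi^*}$. Second, pessimism requires a good model to stay in the version space. The model that fits the data best may be arbitrarily wrong elsewhere, so the data do not reveal how large the radius should be. This leads to our question.

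> With an arbitrary model class and only partial coverage, can one compete with every covered policy at the optimal statistical rate, while paying only a constant multiple of the unknown error of the best model? If so, what is the best constant?

The answer is yes, and the best constant is $4$. EPPO uses no version space. It computes a lower confidence bound on the largest error of each model, and the adversary in the pessimistic objective pays for this error when it selects the model.

| Method | Model error | Coverage | Approximation term | Statistical term |
|---|---|---|---|---|
| Uehara and Sun (2021) | none allowed | partial | can be $H^2C\epsilon$ (Proposition 1) | $H^2\sqrt{C\ln\lvert\mathcal M\rvert/n}$ |
| Wang et al. (2024) | none allowed | partial | same algorithm as above | $\sqrt{H^3C\ln\lvert\mathcal M\rvert/n}$ |
| **EPPO, Theorem 1** | uniform, unknown | partial, $C$ unknown | $4\gamma H^2\epsilon$ | $\inf_u\{H^2u+\sqrt{H^3C\ln N(u)/n}\}$ |
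| **EPPO, Corollary 1** | $L_p$, unknown | partial, $C$ given | $O(H^2C^{1/p}\epsilon)$ | same as Theorem 1 |

*Table 1. Worst-case forms in terms of the density ratio $C$, omitting $\ln(n/\delta)$. The second row is converted to $n$ transitions and returns in $[0,H]$. The covering number $N(u)\le|\mathcal M|$ is defined in Section 3.*

**Our contributions.**

1. We prove a partial coverage guarantee for arbitrary model classes (Theorem 1). It requires no tuning, and it attains the constant $4$ together with the optimal statistical rate. Theorem 2 extends it to average errors and makes it variance dependent. Theorem 3 covers the coefficient $C^\dagger_{\pi^*}$ of (1).
2. The guarantee is new even under realizability. It depends on the entropy of the class at the target accuracy, and its sample complexity is linear in $C_{\pi^*}$ for nonparametric classes (Section 5). There are finite realizable problems on which EPPO's gap vanishes while CPPO's does not (Proposition 1).
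3. We prove matching lower bounds for the constant $4$, the factor $C^{1/p}$, and the statistical term (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the algorithm and its guarantees, Section 5 gives examples, and Section 6 gives the lower bounds. All proofs are in the appendices.

## 2 Related work

**Offline RL.** Pessimism gives single-policy guarantees in tabular MDPs (Rashidinejad et al., 2021; Li et al., 2024), with Bellman-complete value classes (Xie et al., 2021), and with realizable model classes (Uehara and Sun, 2021; Bhardwaj et al., 2023; Wang et al., 2024). The analysis of Wang et al. also permits adaptively collected trajectories, which we do not treat. Bhardwaj et al. discuss misspecification by enlarging the version space, and conjecture that closeness in total variation may be insufficient if the likelihood is left unmodified. Proposition 1 confirms this for CPPO. Ross and Bagnell (2012) give agnostic model-based bounds in which the prediction error is multiplied by coverage coefficients, including that of the learned policy. Replacing a constraint by a penalty is familiar from Xie et al. (2021). What matters here is the quantity being penalized, which allows the multiplier to be independent of coverage.

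**Misspecification under distribution shift.** The closest work is Amortila et al. (2024). They show that regression with uniform misspecification can avoid amplification by the density ratio, if two predictors are compared only where they disagree substantially. Our tests use this idea. They also adapt to an unknown misspecification level in regression. Their offline RL application is value-based, with a finite class and all-policy coverage. For regression, they leave open the optimal approximation factor and whether it can be attained without slowing the statistical rate. We settle the corresponding two questions for model-based policy learning under partial coverage. Ma et al. (2023) identified $n/C$ as the effective sample size in kernel regression under covariate shift, and showed that empirical risk minimization can miss this rate.

**Robust testing.** Selecting a distribution through pairwise tests goes back to Le Cam, Birgé (2006) and Yatracos (1985). Tests between total variation neighborhoods are due to Huber (1965). Bousquet et al. (2019) determined optimal approximation factors in density estimation, where there is no distribution shift.

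## 3 Preliminaries

We consider an MDP with standard Borel spaces $\mathcal S$ and $\mathcal A$, a known reward $r\in[0,1]$, a known initial distribution $d_0$, a discount $\gamma\in(0,1)$, and an unknown kernel $P^\star$. Write $H=(1-\gamma)^{-1}$ and $x=(s,a)$, and let $P(x)$ be the next-state law under a kernel $P$. The policy class $\Pi$ is arbitrary and may contain all history-dependent policies. The expected discounted return of $\pi$ under $P$ is $V^\pi_P\in[0,H]$. The normalized discounted occupancy of $\pi$ under $P^\star$ is $d^\pi$.

The dataset $\mathcal D=\{(x_i,s_i')\}_{i=1}^n$ is i.i.d., with $x_i\sim\rho$ and $s'_i\sim P^\star(x_i)$. The distribution $\rho$ is unknown. We write $P_i=P(x_i)$, $pf=\int f\,dp$, and $\mathrm{TV}(p,q)=\sup_{f:\mathcal S\to[0,1]}(pf-qf)$. The letter $c$ denotes universal constants. The error of a model is the function
$$e_P(x)=\mathrm{TV}(P(x),P^\star(x)).$$

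**Partial coverage.** Let $C_\pi$ be the least $C\in[1,\infty]$ with $d^\pi\le C\rho$. The coefficient $C_\pi^\dagger\le C_\pi$ of Uehara and Sun is the least $C$ with $\mathbb E_{d^\pi}e_Q^2\le C\,\mathbb E_\rho e_Q^2$ for all $Q\in\mathcal M$. Only the comparator needs to be covered.

**Model classes.** For measurability, we assume that $\mathcal M$ has a countable subset $\mathcal M_0$ such that each model is a pointwise total variation limit of a sequence in $\mathcal M_0$. No dominating measure is needed.

**Definition 1 (Empirical covering number).** A subset of $\mathcal M_0$ is a *$u$-net* on a finite set of points if each $P\in\mathcal M$ is within total variation $u$, at all those points, of a single member of the subset. Let $N(u)$ be the least number such that any $2n$ points admit a $u$-net of at most that size. For $\delta\in(0,1)$, put
$$L(u)=\ln\frac{6(n+1)^3N(u)^2}{\delta},\qquad \mathcal R(C)=\inf_{u\in[0,1]}\Big\{H^2u+\sqrt{H^3C\,L(u)/n}\Big\}.$$

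We always have $N(0)\le|\mathcal M|$. Moreover, $N(1/n)$ is at most the sup-norm bracketing number that Uehara and Sun use for infinite classes, because each of their brackets has total variation diameter at most $1/n$.

## 4 Pessimistic Model-based Offline RL without Realizability

We first describe the algorithm and its tuning-free guarantee. We then weaken the notions of model error and of coverage in turn.

### 4.1 With Uniform Model Error

Our tests are built from the following quantity.

**Definition 2 (Tolerant discrepancy).** For distributions $p,q$ on $\mathcal S$, a tolerance $\tau\ge0$ and a scale $\theta\in(0,1]$, let
$$D_{\tau,\theta}(p,q)=\sup_{w\in[0,\theta],\ f:\mathcal S\to[0,1]}\big\{w(qf-pf-\tau)-w^2\,\mathrm{Var}_p f\big\}.$$

The discrepancy vanishes when $\mathrm{TV}(p,q)\le\tau$. Beyond this tolerance, it gives more weight to disagreements that a low-variance function can detect.

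**Algorithm 1: Error-Penalized Pessimistic Policy Optimization (EPPO)**

1. **Require:** $\mathcal M,\mathcal D,\Pi,\delta$, and parameters $\lambda\ge1$, $\beta\ge0$. The defaults are $\lambda=1$, $\beta=0$.
2. **Nets.** Let $G=\{0,1/n,\dots,1\}$. For each $u\in G$ with $N(u)<\infty$, use $x_1,\dots,x_n$ to choose a $u$-net $\mathcal N_u$ on these points, of size at most $N(u)$.
3. **Tests.** A test is a tuple $(u,\tau,\theta,\tilde P,\tilde Q)$ with $\tau,\theta\in G$, $\theta>0$ and $\tilde P,\tilde Q\in\mathcal N_u$. For each $i$, choose $(w_i,f_i)$ within $1/n$ of the supremum defining $D_{\tau,\theta}(\tilde P_i,\tilde Q_i)$. Set $g_i=w_i(f_i-\tilde P_if_i)$ and $Y_i=g_i(s_i')$.
4. **Error estimates.** For each $Q\in\mathcal M$, with the convention $0/0=0$, let
$$\hat e(Q)=\max_{\text{tests}}\frac{\big[\sum_i(Q_ig_i-Y_i-Y_i^2/4)-5L(u)\big]_+}{\sum_iw_i+2\beta\theta n}.$$
5. **Return** $\hat\pi\in\arg\max_{\pi\in\Pi}J(\pi)$, where $J(\pi)=\inf_{Q\in\mathcal M}\{V^\pi_Q+\lambda\gamma H^2\hat e(Q)\}$.

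If the maximum is not attained, using an approximate maximizer adds its optimization error to each bound below.

The reason for the penalty is as follows. Let $P$ be a model with error at most $\epsilon$. The estimate $\hat e$ is a lower confidence bound, so $\hat e(P)\le\epsilon$. Hence $J(\pi)\le V^\pi_{P^\star}+2\gamma H^2\epsilon$ for every policy, covered or not. Conversely, the tests between $P$ and any other model $Q$ show that $e_Q$ exceeds $\hat e(Q)+2\epsilon$ only by a statistically small amount under $\rho$. Coverage is needed only to transfer this excess. Hence $J(\pi^*)\ge V^{\pi^*}_{P^\star}-2\gamma H^2\epsilon$, up to statistical error.

**Theorem 1 (PAC bound without realizability).** *Let $P^\star$ be any kernel, and let $\epsilon$ be any number such that $\sup_xe_P(x)\le\epsilon$ for some $P\in\mathcal M$. Run EPPO with its default parameters. With probability at least $1-\delta$, simultaneously for all $\pi^*\in\Pi$,*
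$$V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le4\gamma H^2\epsilon+c\,\mathcal R(C_{\pi^*}).$$
*In particular, if $\mathcal M$ is finite,*
$$V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le\frac{4\gamma\epsilon}{(1-\gamma)^2}+c\sqrt{\frac{C_{\pi^*}\ln(2n|\mathcal M|/\delta)}{(1-\gamma)^3\,n}}.$$

The hypothesis always holds with $\epsilon=1$, and the algorithm does not use $\epsilon$. A planner who is handed the model $P$ can guarantee $2\gamma H^2\epsilon$ by the simulation lemma. Learning from partially covering data doubles this constant, and Theorem 4 shows that the doubling is unavoidable.

### 4.2 With Average Model Error

The best model may be badly wrong on a rare set. The parameter $\beta$ allows for this. Define
$$\alpha_\beta(P)=\min\{\alpha\ge0:\ \mathbb E_\rho(e_P-\alpha)_+\le\beta\alpha\},$$
which is at most $\sup_xe_P(x)$. We also track the variance of the comparator. For a history $h_t=(s_0,a_0,\dots,s_t)$, let $v(h_t)\in[0,1]$ be $(1-\gamma)$ times the value-to-go of $\pi$ under $P^\star$, and set
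$$\sigma_\pi^2=\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\big[\mathrm{Var}(v(h_{t+1})\mid h_t,a_t)\big].$$
Lemma 4 shows that $\sigma_\pi^2\le1$. For deterministic dynamics, $\sigma_\pi^2=0$.

**Theorem 2 (PAC bound with average error and variance).** *Fix $\lambda\ge1$, $\beta\ge0$ and $P\in\mathcal M$, and let $\alpha=\alpha_\beta(P)$. With probability at least $1-\delta$, for all $u\in[0,1]$ and all $\pi^*\in\Pi$ with $C_{\pi^*}<\infty$ and $48\beta C_{\pi^*}\le\lambda-1$,*
$$\begin{aligned}V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le{}&\gamma H^2\big\{\mathbb E_{d^{\hat\pi}}e_P+(5\lambda-2)\alpha\big\}\\&+c\Big\{H^2u+\sqrt{(\sigma^2_{\pi^*}+\gamma H\alpha)\frac{H^3C_{\pi^*}L(u)}{n}}+\frac{H^2C_{\pi^*}L(u)}n\Big\}.\end{aligned}$$
*The inequality also holds with its second line replaced by $c\,\mathcal R(C_{\pi^*})$.*

For a finite realizable class, taking $P=P^\star$ and $u=0$ gives a discounted, density-ratio form of the second-order bound of Wang et al. (2024).

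**Corollary 1 (PAC bound with $L_p$ error).** *Fix $P\in\mathcal M$ and $C\ge1$, and run EPPO with $\lambda=2$ and $\beta=1/(48C)$. With probability at least $1-\delta$, for all $p\in[1,\infty]$ and all $\pi^*\in\Pi$ with $C_{\pi^*}\le C$,*
$$V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le\gamma H^2\Big\{\sup_{\pi\in\Pi}\mathbb E_{d^\pi}e_P+8(48C)^{1/p}\|e_P\|_{L_p(\rho)}\Big\}+c\,\mathcal R(C_{\pi^*}).$$

### 4.3 With the Model-based Concentrability Coefficient

The coefficient $C^\dagger_{\pi^*}$ can be finite for a policy that leaves the support of the data. A larger penalty lets EPPO extrapolate in this way.

**Theorem 3 (PAC bound with model-based coverage).** *Let $\epsilon$ be as in Theorem 1, and run EPPO with $\beta=0$ and any $\lambda\ge1$. With probability at least $1-\delta$, for all $\pi^*\in\Pi$ with $C^\dagger_{\pi^*}\le\lambda^2$,*
$$V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le(1+5\lambda)\gamma H^2\epsilon+cH^2\sqrt{C^\dagger_{\pi^*}}\ \inf_{u\in[0,1]}\Big\{u+\sqrt{L(u)/n}\Big\}.$$

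Since (1) is vacuous when $C^\dagger_{\pi^*}>n$, the case $\epsilon=0$, $u=0$, $\lambda=\sqrt n$ recovers (1), with an extra $n$ inside the logarithm. Remark 2 in Appendix A removes that factor.

**Remark 1 (The choice of $\lambda$ cannot be avoided).** No single algorithm has both the guarantee of Theorem 1 and the guarantee (1). To see this, let action 1 at the start state $s_0$ lead with equal probability to a good absorbing state (reward $1$) or a bad one (reward $0$). Action 2 leads to the good state under $P^{(1)}$ and to the bad state under $P^{(2)}$. Otherwise the two models differ only at one unreachable state, by $\epsilon>0$ in total variation. Let $\rho$ be uniform on all pairs except $(s_0,2)$.

If $P^\star=P^{(1)}$, every $C^\dagger_\pi$ is finite, so (1) forces action 2 as $n\to\infty$. Now change $P^\star$ at $(s_0,2)$ to agree with $P^{(2)}$. The law of the data is unchanged, the class has error $\epsilon$, and action 1 is covered. Yet the gap tends to $\gamma H/2$, however small $\epsilon$ is.

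### 4.4 Comparison to CPPO

Theorem 1 cannot be obtained by retuning CPPO. The next result applies to both its total variation and likelihood-ratio versions, with any radius.

**Proposition 1 (Failure of pessimism around the MLE).** *Let $\hat\pi$ maximize $\min_{Q\in\mathcal M'}V^\pi_Q$ over all policies, where $\mathcal M'\subseteq\mathcal M$ is any data-dependent set that contains an MLE. For every $n$, the following hold.*

*(a) For all $C\ge4$ and $\epsilon\in(0,1)$, there is an instance with $|\mathcal M|=2$, uniform error $\epsilon$ and $C_{\pi^*}=C$, on which the gap is at least $\frac\gamma{32}\min\{H^2C\epsilon,H\}$ with probability at least $1/2$.*

*(b) There is a finite realizable instance with $N(1/n)\le2$ and $C_{\pi^*}=2$, on which the gap is at least $\gamma H/8$ with probability at least $1/2$.*

On the instance in (b), Theorem 1 bounds the gap of EPPO by $c\sqrt{H^3\ln(2n/\delta)/n}$.

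## 5 Examples

Each statement in this section concerns EPPO with its default parameters and $\epsilon$ as in Theorem 1. Each holds with probability at least $1-\delta$ for all $\pi^*\in\Pi$.

### 5.1 Approximately Linear Mixture MDPs

Let $\mathcal M$ consist of kernels with densities $\vartheta^\top\psi(x,s')$, where $\vartheta\in\mathbb R^d$ and $\|\vartheta\|_2\le R$. Assume $\|\int\psi(x,s')f(s')\,ds'\|_2\le1$ for all $x$ and all $f:\mathcal S\to[0,1]$.

**Corollary 2 (PAC bound for linear mixture models).**
$$V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le4\gamma H^2\epsilon+c\sqrt{H^3C_{\pi^*}\,d\ln(2(1+R)n/\delta)/n}.$$

The dimension does not multiply the model error.

### 5.2 Nonparametric Models

**Corollary 3 (PAC bound under polynomial entropy).** *If $\ln N(u)\le u^{-\kappa}$ for some $\kappa>0$ and all $u\in(0,1]$, then*
$$V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le4\gamma H^2\epsilon+cH^2\Big(\frac{C_{\pi^*}}{Hn}\Big)^{1/(2+\kappa)}+c\sqrt{\frac{H^3C_{\pi^*}\ln(2n/\delta)}n}.$$

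The bracketing theorem of Uehara and Sun evaluates the entropy at scale $1/n$, so it gives no convergence when the entropy is of order $u^{-\kappa}$ with $\kappa\ge1$. Even an estimator with $L_2(\rho)$ error $n^{-1/(2+\kappa)}$, followed by the usual change of measure, gives a sample complexity proportional to $C_{\pi^*}^{1+\kappa/2}$. Corollary 3 is linear in $C_{\pi^*}$, for all comparators at once.

## 6 Lower Bounds

The learner in this section may be randomized, may output any history-dependent policy, and may know $\mathcal M$ and all numerical parameters. As in Section 3, it is not given $P^\star$ or $\rho$.

**Theorem 4 (Lower bounds).** *Fix $\gamma\in(0,1)$ and $n\ge1$. In each case below there is a model class on finite spaces such that every learner has the stated expected gap on some $(P^\star,\rho,\pi^*)$ with the stated properties.*

*(a) For $\epsilon\in(0,1/4]$ and an integer $K\ge3$: $|\mathcal M|=K$, $C_{\pi^*}\le2K^2$, some model has uniform error at most $\epsilon$, and*
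$$\mathbb E\big[V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\big]\ge\Big(1-\frac2K\Big)\frac{4\gamma H^2\epsilon}{1+4\gamma H\epsilon}.$$

*(b) For $\epsilon>0$, $p\in[1,\infty)$ and $C\ge3$: $|\mathcal M|=2$, $C_{\pi^*}\le C$, some model has $\|e_P\|_{L_p(\rho)}\le\epsilon$ and $\sup_\pi\mathbb E_{d^\pi}e_P\le\epsilon$, and the expected gap is at least $\frac\gamma6\min\{H^2C^{1/p}\epsilon,H\}$.*

*(c) For $C\ge3$, an integer $m\ge1$ and $0<u\le\min\{1/(4H),\sqrt{mC/(32Hn)}\}$: $P^\star\in\mathcal M$, $|\mathcal M|=2^m$, $N(u)=1$, $C_{\pi^*}\le C$, and the expected gap is at least $\gamma H^2u/8$.*

In (a), the class size and the coverage do not depend on $n$. Letting $n\to\infty$, then $\epsilon\to0$ and $K\to\infty$, shows that the constant $4$ in Theorem 1 is optimal for every $\gamma$.

For $\gamma\ge1/2$, part (b) matches Corollary 1 up to constants, and part (c) gives the rate $\min\{H,\sqrt{H^3C\ln|\mathcal M|/n}\}$. Part (c) also matches the leading statistical term of Corollary 3. Indeed, the choices
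$$u=\min\Big\{\frac1{4H},\Big(\frac{C}{64Hn}\Big)^{1/(2+\kappa)}\Big\},\qquad m=\lfloor u^{-\kappa}\rfloor\ge u^{-\kappa}/2$$
are admissible, and the resulting class has $\ln N(u')\le(u')^{-\kappa}$ at every scale $u'$.

## 7 Conclusion

Model-based offline RL under partial coverage does not require realizability. Uniform model error costs $4\gamma H^2\epsilon$ regardless of coverage, the constant is optimal, and it can be attained without tuning at the optimal statistical rate.

Like CPPO, EPPO is a statistical procedure, and we make no claim of computational efficiency. Our optimality statements are worst-case over classes described by total variation. Classes with more structure, such as Gaussian transitions, may allow a better horizon dependence in the approximation term.

## A Missing Proofs in Section 4

Lemmas 1–5 are stated and proved in Appendix D.

All choices in Steps 2 and 3 of Algorithm 1 can be made measurably. A finite set is a net for $\mathcal M$ exactly when it is one for $\mathcal M_0$, so we take the first admissible net in a fixed enumeration. The supremum in Definition 2 is unchanged if $w$ is rational and $f$ is a rational-valued simple function over a countable generating algebra. We take the first such pair that is within $1/n$ of the supremum.

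### A.1 Proof of Theorem 2

Put $\xi_i=(e_P(x_i)-\alpha)_+$ and $\Xi=\sum_i\xi_i$. We write $L=L(u)$ and note that $L\ge\ln(6/\delta)\ge1$. We work on the event where the following four statements hold. For every test,
$$\Big|\sum_i(Y_i-P_i^\star g_i)\Big|\le\frac14\sum_iY_i^2+4L,\tag{2}$$
$$\sum_iY_i^2\le2\sum_iP^\star_ig_i^2+L.\tag{3}$$
For every triple $(u,\tau,\theta)$ used by the algorithm and every $Q\in\mathcal M$,
$$n\,\mathbb E_\rho D_{\tau+2u,\theta}(P^\star,Q)\le8\sum_iD_{\tau,\theta}(P^\star_i,Q_i)+8L.\tag{4}$$
Finally,
$$\Xi\le2\beta\alpha n+\ln(6/\delta).\tag{5}$$

Given $x_1,\dots,x_n$, the tests are fixed, and the $Y_i$ of each test are independent and lie in $[-1,1]$. By Lemmas 2 and 3, statements (2)–(4) fail for a given triple with probability at most $(3N(u)^2+2N(u))e^{-L}\le5\delta/(6(n+1)^3)$. By Lemma 2, (5) fails with probability at most $\delta/6$. So the event has probability at least $1-\delta$. It does not depend on the comparator.

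**First step: approximate pessimism.** For any test, (2) and (5) give
$$\sum_i(P_ig_i-Y_i-Y_i^2/4)-5L\le\sum_iw_ie_P(x_i)-L\le\alpha\sum_iw_i+\theta\Xi-L\le\alpha\Big(\sum_iw_i+2\beta\theta n\Big).$$
Hence $\hat e(P)\le\alpha$. By Lemma 4, every policy satisfies
$$J(\pi)\le V_P^\pi+\lambda\gamma H^2\alpha\le V^\pi_{P^\star}+\gamma H^2(\mathbb E_{d^\pi}e_P+\lambda\alpha).\tag{6}$$

**Second step: the error of a model beyond its estimate is small.** Fix $Q\in\mathcal M$ and let $b=\hat e(Q)$. Fix $u,\theta\in G$ with $N(u)<\infty$ and $\theta>0$. We prove
$$\mathbb E_\rho D_{\tau_Q,\theta}(P^\star,Q)\le16\beta\theta(4\alpha+b)+\frac{124L}n,\qquad\tau_Q=b+2(1+\theta)\alpha+8u+\frac2n.\tag{7}$$

Let $\tau_1$ be $b+u+(1+\theta)(\alpha+u)$ rounded up to a multiple of $1/n$. Let $\tau_2$ be $\tau_1+u+(1+\theta)(\alpha+u)$ rounded up in the same way. Then $\tau_2+2u\le\tau_Q$. If $\tau_2>1$, the left side of (7) is zero, so we may assume $\tau_1,\tau_2\in G$.

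Choose $\tilde P,\tilde Q\in\mathcal N_u$ within $u$ of $P,Q$ on the sample, and consider the test $(u,\tau_1,\theta,\tilde P,\tilde Q)$. Write $W=\sum_iw_i$. The definition of $b$ gives
$$\sum_i(Q_ig_i-Y_i)\le\frac14\sum_iY_i^2+5L+b(W+2\beta\theta n).$$
This also holds when the denominator in Step 4 vanishes, since then every $g_i$ is zero. Adding (2) and using (3),
$$\sum_i(Q_i-P_i^\star)g_i\le\sum_iP_i^\star g_i^2+b(W+2\beta\theta n)+9.5L.\tag{8}$$

Let $z_i=\mathrm{TV}(\tilde P_i,P^\star_i)$, so that $z_i\le\alpha+u+\xi_i$. Both $f_i$ and $(f_i-\tilde P_if_i)^2$ take values in $[0,1]$. Therefore
$$(\tilde Q_i-\tilde P_i)g_i\le(Q_i-P_i^\star)g_i+w_i(u+z_i),\qquad P_i^\star g_i^2\le w_i^2\mathrm{Var}_{\tilde P_i}f_i+\theta w_iz_i.$$
Substituting these into (8),
$$\begin{aligned}\sum_i\big\{w_i(\tilde Q_i-\tilde P_i)f_i-w_i^2\mathrm{Var}_{\tilde P_i}f_i\big\}&\le\sum_iw_i\{b+u+(1+\theta)z_i\}+2\beta\theta nb+9.5L\\&\le\tau_1W+2\theta\Xi+2\beta\theta nb+9.5L.\end{aligned}$$
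Each $(w_i,f_i)$ is within $1/n$ of optimal, and $L\ge1$. So
$$\sum_iD_{\tau_1,\theta}(\tilde P_i,\tilde Q_i)\le2\theta\Xi+2\beta\theta nb+10.5L.$$
Lemma 1(iv), with $\mu=\alpha+u$ and $\mu'=u$, gives $D_{\tau_2,\theta}(P_i^\star,Q_i)\le D_{\tau_1,\theta}(\tilde P_i,\tilde Q_i)+2\theta\xi_i$. Summing and using (5),
$$\sum_iD_{\tau_2,\theta}(P_i^\star,Q_i)\le2\beta\theta n(4\alpha+b)+14.5L.$$
Now (4) and monotonicity in $\tau$ prove (7).

**Third step: distribution shift.** Let $\pi^*$ be as in the theorem, and write $C=C_{\pi^*}$. If $n<12$, the claimed bound exceeds $H$ once $c\ge12$, so assume $n\ge12$. For $\theta\le1/6$, apply Lemma 5 with tolerance $\tau_Q$. Using $d^{\pi^*}\le C\rho$ and (7),
$$V^{\pi^*}_{P^\star}-V^{\pi^*}_Q\le\gamma H^2\{b+2\alpha+48\beta C(4\alpha+b)\}+cH^2(u+\theta A+B/\theta),$$
where $A=\sigma_{\pi^*}^2/H+\gamma\alpha\le2$ and $B=CL/n\ge1/n$. Since $48\beta C\le\lambda-1$, the expression in braces is at most $\lambda b+(4\lambda-2)\alpha$.

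Let $\theta_0=\min\{1/12,\sqrt{B/A}\}$, which is at least $1/n$. There is a grid point $\theta\in[\theta_0,2\theta_0]$. It satisfies $\theta\le1/6$ and $\theta A+B/\theta\le3\sqrt{AB}+12B$. Since $\lambda\gamma H^2b$ is exactly the penalty of $Q$, taking the infimum over $Q$ yields
$$J(\pi^*)\ge V^{\pi^*}_{P^\star}-(4\lambda-2)\gamma H^2\alpha-cH^2(u+\sqrt{AB}+B).$$
Combining this with $J(\pi^*)\le J(\hat\pi)$ and (6) proves the theorem for $u\in G$. For any other $u$, round up to the grid. This does not increase $L$, and it adds at most $cH^2/n\le cH^2B$.

For the last assertion, fix $u$. If $\gamma H\alpha\ge1$ or $HB\ge1$, then $3\gamma H^2\alpha+\sqrt{H^3B}\ge H$, and there is nothing to prove. Otherwise $A\le2/H$, so $H^2(\sqrt{AB}+B)\le3\sqrt{H^3B}$. Taking the infimum over $u$ finishes the proof. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

For Theorem 1, apply Theorem 2 with $\lambda=1$ and $\beta=0$. Both $\alpha$ and $\mathbb E_{d^{\hat\pi}}e_P$ are at most $\epsilon$, so the first line is at most $4\gamma H^2\epsilon$. For a finite class, take $u=0$.

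For Corollary 1, we have $5\lambda-2=8$. For $p<\infty$ and $\alpha>0$, we have $(e_P-\alpha)_+\le e_P^p/\alpha^{p-1}$. Hence $\alpha_\beta(P)\le\beta^{-1/p}\|e_P\|_{L_p(\rho)}$. This inequality is immediate if $p=\infty$ or if the norm is zero. ∎

### A.3 Proof of Theorem 3

The first two steps of Appendix A.1 use no coverage condition. Apply (7) with $\beta=0$ and $\theta=1$. Lemma 1(iii) and the triangle inequality give
$$\|e_Q\|_{L_2(\rho)}\le\hat e(Q)+4\epsilon+8u+2/n+13\sqrt{L/n}.$$
By Lemma 4 and Jensen's inequality, $V^{\pi^*}_{P^\star}-V^{\pi^*}_Q\le\gamma H^2\sqrt{C^\dagger_{\pi^*}}\,\|e_Q\|_{L_2(\rho)}$. Since $C^\dagger_{\pi^*}\le\lambda^2$,
$$J(\pi^*)\ge V^{\pi^*}_{P^\star}-4\lambda\gamma H^2\epsilon-cH^2\sqrt{C^\dagger_{\pi^*}}\big(u+\sqrt{L/n}\big).$$
Combine this with (6), and round $u$ as before. ∎

**Remark 2 (Recovering (1) exactly).** For a finite realizable class, keep only the triple $(u,\tau,\theta)=(0,0,1)$, set $\beta=0$, and minimize over $\{Q:\hat e(Q)=0\}$. The proof then runs with $\alpha=b=\tau_1=\tau_2=0$. The union bound involves one triple, so $L=\ln(6|\mathcal M|^2/\delta)$ suffices.

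### A.4 Proof of Proposition 1

The start state $s_0$ has reward $1$, and all other states have reward $0$. There are two actions. Action $k$ moves from $s_0$ to an absorbing state $\bot$ with probability $\ell_k$, and otherwise stays at $s_0$. Given $\ell\in(0,1/4]$, call a kernel *right* if $(\ell_1,\ell_2)=(0,\ell)$ and *wrong* if $(\ell_1,\ell_2)=(2\ell,\ell)$.

The true kernel is right, and $\pi^*$ always plays action 1. The distribution $\rho$ puts mass $1/C$ on $(s_0,1)$ and the rest on $(z,1)$, where $z$ is unreachable. Thus $C_{\pi^*}=C$.

Every policy has at most as much value under a wrong kernel as under a right one. So if $\mathcal M'$ contains a wrong kernel, $\hat\pi$ is optimal for that kernel and always plays action 2 at $s_0$. Its gap is then
$$\Phi(\ell):=H-\frac1{1-\gamma+\gamma\ell}=\frac{\gamma H^2\ell}{1+\gamma H\ell}\ge\frac12\min\{\gamma H^2\ell,H\}.\tag{9}$$
It remains to make every MLE wrong with probability at least $1/2$.

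(a) Take $\ell=\min\{1/4,C\epsilon/16\}$, and let $z$ be absorbing under $P^\star$. The class has a right kernel that moves from $z$ to $\bot$ with probability $\epsilon$, and a wrong kernel that is exact at $z$. By Markov's inequality, with probability at least $1/2$ the number $n_0$ of samples at $s_0$ is less than $2n/C$. On this event,
$$(1-2\ell)^{n_0}\ge e^{-4\ell n_0}>e^{-\epsilon n/2}\ge(1-\epsilon)^{n-n_0},$$
so the wrong kernel is the unique MLE.

(b) Take $C=2$ and $\ell=1/4$. From $z$, let $P^\star$ move uniformly to one of $M=3n2^n$ new absorbing states. The class contains $P^\star$ and, for each new state $y$, a wrong kernel whose law at $z$ is $(1-1/n)\,\mathrm{Unif}+(1/n)\,\delta_y$. The wrong kernels are within $1/n$ of each other, so $N(1/n)\le2$. With probability $1-2^{-n}$, some $y$ is observed. The likelihood ratio of its kernel to $P^\star$ is then at least $2^{-n}(1-1/n)^{n-1}M/n\ge3/e>1$. ∎

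## B Missing Proofs in Section 5

For Corollary 2, the norm assumption bounds the total variation between two models by $\|\vartheta-\vartheta'\|_2$. Let $\mathcal M_0$ correspond to a countable dense set of parameters. A maximal $u$-separated subset of it gives $N(u)\le(1+2R/u)^d$. Apply Theorem 1 with $u=1/n$. If $n\ge H$, then $H^2/n\le\sqrt{H^3/n}$. Otherwise the claim is trivial.

For Corollary 3, take $u=(C_{\pi^*}/(Hn))^{1/(2+\kappa)}$. The claim is trivial if $u>1$. Otherwise it follows from Theorem 1, because $\sqrt{H^3C_{\pi^*}u^{-\kappa}/n}=H^2u$. ∎

## C Missing Proofs in Section 6

Each instance has *live* states with reward $1$ and an absorbing state $\bot$ with reward $0$. The initial state is uniform over the live states. The probability of moving to $\bot$ is called the *leak*. Every comparator plays action 1 at $\bot$.

### C.1 A Common Construction for Parts (a) and (b)

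We hide a random subset in a large state space, a device also used by Foster et al. (2021). The live states are $[m^2]$ and the actions are $[K]$. A transition that does not leak goes to a uniform live state. The total variation between two such kernels is the absolute difference of their leaks.

An instance is indexed by a good action $j\in[K]$ and a set $U\subset[m^2]$ of size $m\ge2$, drawn independently and uniformly. Given the action, a live state in the data is drawn from a mixture of the uniform laws on $U$ and $U^c$. The *pattern* of a dataset records, for each sample, its action and whether each of its two states is live. In both constructions below, the law of the pattern does not depend on $j$.

**First step: the data hide $j$.** The dataset contains at most $2n$ live labels. Given the earlier draws, each takes any particular value with probability at most $1/m$. So two labels coincide with probability at most $2n^2/m$.

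After averaging over $U$, the law of the data is invariant under permutations of $[m^2]$. Given the pattern and no coincidence, the labels therefore form a uniform tuple of distinct elements. If we redraw them as such a tuple whenever there is a coincidence, the resulting law depends only on the law of the pattern. Thus, for each $j$, the law of the data is within total variation $2n^2/m$ of one common law.

**Second step: the loss of the learner.** Let $z_0,z_1,\dots$ be fresh independent uniform live states. Let $k_t$ be the action drawn by $\hat\pi$ on the history $(z_0,k_0,\dots,z_t)$, and let $\ell_t$ be the true leak at $(z_t,k_t)$. By the first step, $\Pr(k_t=j)\le1/K+2n^2/m$. Also $\Pr(z_t\in U)=1/m$. Hence
$$\Pr(k_t\ne j,\ z_t\notin U)\ge q_m:=1-\frac1K-\frac{2n^2+1}m.$$
Suppose that all leaks are at most $\bar\ell$, and that the leak equals $\ell'$ when $k\ne j$ and $z\notin U$. Summing over the time at which the process leaks,
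$$H-\mathbb E V^{\hat\pi}_{P^\star}=\gamma H\sum_{t\ge0}\gamma^t\,\mathbb E\Big[\ell_t\prod_{i<t}(1-\ell_i)\Big]\ge\frac{q_m\,\gamma H^2\ell'}{1+\gamma H\bar\ell}.\tag{10}$$
A lower bound on the average gap over $(j,U)$ holds for at least one instance.

### C.2 Proof of Theorem 4(a)

Put $\mu=2\epsilon(1-1/K)$, and let $\mathcal M=\{P^{(1)},\dots,P^{(K)}\}$. The leaks are as follows.

| | action $j$ | other actions |
|---|---|---|
| model $P^{(j)}$, all live states | $\epsilon$ | $\mu+\epsilon$ |
| $P^\star$, states in $U$ | $2\epsilon$ | $\mu$ |
| $P^\star$, states in $U^c$ | $0$ | $\mu+2\epsilon$ |

Thus $P^{(j)}$ has uniform error $\epsilon$.

With probability $1/2$, $\rho$ draws $(\bot,1)$. Otherwise it draws a uniform action. If the action is not $j$, the state is uniform on $U$. If it is $j$, the state is uniform on $U$ with probability $1-1/K$ and uniform on $U^c$ otherwise. Every action then leaks with probability exactly $\mu$ in the data, so the pattern is independent of $j$.

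Let $\pi^*$ play $j$ at every live state. For each live $z$, we have $d^{\pi^*}(z,j)\le m^{-2}$ and $\rho(z,j)\ge m^{-2}/(2K^2)$. Hence $C_{\pi^*}\le2K^2$. The expected leak of $\pi^*$ is $2\epsilon/m$ per step, so $H-V^{\pi^*}_{P^\star}\le2\gamma H^2\epsilon/m$.

Apply (10) with $\bar\ell=4\epsilon$ and $\ell'=4\epsilon(1-\frac1{2K})$. Since $(1-\frac1K)(1-\frac1{2K})>1-\frac2K$, the claim holds for all large enough $m$. ∎

### C.3 Proof of Theorem 4(b)

Take $K=2$ and $\ell=\min\{1,C^{1/p}\epsilon\}$. Model $P^{(j)}$ has leak $0$ for action $j$ and leak $\ell$ for the other action. The true kernel agrees with $P^{(j)}$, except that it never leaks from $U$.

The distribution $\rho$ puts mass $1/C$ on action $j$ with a uniform live state, mass $1/C$ on the other action with a uniform state in $U$, and mass $1-2/C\ge1/C$ on $(\bot,1)$. No live sample leaks, so the pattern is independent of $j$.

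The policy that plays $j$ at every live state has value $H$ and $C_{\pi^*}\le C$. Moreover, $\|e_{P^{(j)}}\|_{L_p(\rho)}=\ell C^{-1/p}\le\epsilon$ and $\sup_\pi\mathbb E_{d^\pi}e_{P^{(j)}}\le\ell/m$. Choose $m$ so that $\ell/m\le\epsilon$ and $q_m\ge1/3$. By (10), the expected gap is at least $\Phi(\ell)/3$, and the inequality in (9) gives the claim. ∎

### C.4 Proof of Theorem 4(c)

We use Assouad's method, as is standard in tabular lower bounds. The live states are $[m]$, the actions are $\{1,2\}$, and $\ell_0=1/(4H)$. For $\omega\in\{1,2\}^m$, the kernel $P^{(\omega)}$ leaks from $(i,k)$ with probability $\ell_0+u\mathbf 1\{k\ne\omega_i\}$, and otherwise stays at $i$. This class has diameter $u$. Let $\rho(i,k)=1/(mC)$, with the remaining mass on $(\bot,1)$. The optimal policy plays $\omega_i$ at state $i$, and it has $C_{\pi^*}\le C$.

All leaks lie in $[\ell_0,2\ell_0]\subset[\ell_0,1/2]$. So if $\omega$ and $\omega'$ differ in one coordinate, the KL divergence between their data laws is at most
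$$n\cdot\frac2{mC}\cdot\frac{2u^2}{\ell_0}\le\frac12.$$
By Pinsker's inequality, their total variation is at most $1/2$. Draw $\omega$ uniformly, and let $k_t$ be the action of $\hat\pi$ at time $t$ along the history that remains at $i$. It follows that $\Pr(k_t\ne\omega_i)\ge1/4$.

The optimal value of a live state is $(1-\gamma+\gamma\ell_0)^{-1}\ge4H/5$. So a wrong action has disadvantage at least $4\gamma uH/5$. Whatever the actions are, the process survives $t$ steps with probability at least $(1-2\ell_0)^t$. By the performance difference identity, the average gap is at least
$$\frac{4\gamma uH}5\cdot\frac14\sum_{t\ge0}\gamma^t(1-2\ell_0)^t\ge\frac{\gamma uH}5\cdot\frac{2H}3\ge\frac{\gamma H^2u}8.\qquad∎$$

## D Auxiliary Lemmas

**Lemma 1 (Properties of the discrepancy).**

*(i) $D_{\tau,\theta}(p,q)$ lies in $[0,1]$, is nonincreasing in $\tau$, vanishes for $\tau\ge1$, and is $1$-Lipschitz in $q$ for total variation.*

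*(ii) For $f:\mathcal S\to[0,1]$, we have $pf-qf\le\tau+\theta\,\mathrm{Var}_pf+D_{\tau,\theta}(p,q)/\theta$.*

*(iii) $D_{\tau,1}(p,q)\ge\frac34(\mathrm{TV}(p,q)-\tau)_+^2$.*

*(iv) If $\mu\ge0$, $\mathrm{TV}(q,q')\le\mu'$ and $\tau'\ge\tau+(1+\theta)\mu+\mu'$, then*
$$D_{\tau',\theta}(p,q)\le D_{\tau,\theta}(p',q')+2\theta(\mathrm{TV}(p,p')-\mu)_+.$$

*Proof.* Part (i) follows from the definition. For (ii), evaluate the objective at $(\theta,1-f)$. For (iii), take $w=(\mathrm{TV}(p,q)-\tau)_+$ and an indicator $f$ that attains the total variation, and use $\mathrm{Var}_pf\le1/4$.

For (iv), let $z=\mathrm{TV}(p,p')$. Then $\mathrm{Var}_{p'}f\le p'(f-pf)^2\le\mathrm{Var}_pf+z$. So for each $(w,f)$, the objective for $(p,q,\tau')$ exceeds the objective for $(p',q',\tau)$ by at most
$$w\{z-(1+\theta)\mu\}+w^2z\le w(1+\theta)(z-\mu)\le2\theta(z-\mu)_+.\qquad∎$$

**Lemma 2 (Concentration).** *Let $L>0$. For independent $Y_i\in[-1,1]$, with probability at least $1-2e^{-L}$,*
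$$\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le\frac14\sum_iY_i^2+4L.$$
*For independent $Z_i\in[0,1]$, with probability at least $1-e^{-L}$, we have $\sum_iZ_i\le2\sum_i\mathbb EZ_i+L$.*

*Proof.* For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. With $y=\pm Y_i/4$, this gives $\mathbb Ee^{y-y^2-\mathbb Ey}\le1$. For $z\in[0,1]$ we have $e^z\le1+2z$, so $\mathbb Ee^{Z_i-2\mathbb EZ_i}\le1$. In each case, multiply over $i$ and apply Markov's inequality. ∎

**Lemma 3 (From the sample to $\rho$).** *Fix $u,\tau,\theta$ and $L\ge1$. With probability at least $1-2N(u)e^{-L}$, inequality (4) holds for all $Q\in\mathcal M$.*

*Proof.* We use symmetrization with a margin, in the manner of Bartlett (1998). By Lemma 1(i) and dominated convergence, it suffices to treat $Q\in\mathcal M_0$. Write $F_Q^\tau(x)=D_{\tau,\theta}(P^\star(x),Q(x))$, and draw an independent sample $x'_1,\dots,x'_n$ from $\rho$.

Suppose that $Q$ violates (4). Then $\sum_iF_Q^{\tau+2u}(x'_i)$ has mean greater than $8$ and variance at most its mean. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$. So the failure probability is at most twice the probability that some $Q$ satisfies
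$$\sum_iF_Q^{\tau+2u}(x_i')-4\sum_iF_Q^\tau(x_i)>4L.\tag{11}$$

The probability of (11) is unchanged if each pair $(x_i,x_i')$ is swapped independently with probability $1/2$. Fix the $2n$ points and a $u$-net on them. If $\tilde Q$ is the net point for $Q$, Lemma 1(iv) gives $F_Q^{\tau+2u}\le F_{\tilde Q}^{\tau+u}\le F_Q^\tau$ at all $2n$ points. Hence (11) implies $\sum_i\{F(x_i')-4F(x_i)\}>4L$ for one of at most $N(u)$ functions $F$ with values in $[0,1]$.

For $y,z\in[0,1]$, the bounds $\cosh t\le e^{t^2/2}$ and $(y-z)^2\le y+z$ give
$$\tfrac12\big(e^{(y-4z)/4}+e^{(z-4y)/4}\big)=e^{-3(y+z)/8}\cosh\tfrac{5(y-z)}8\le1.$$
By Markov's inequality over the swaps, each $F$ contributes probability at most $e^{-L}$. ∎

For the last two lemmas, fix any policy $\pi$ and any kernel $Q$. Let $v$ and $v_Q$ be the normalized values-to-go under $P^\star$ and $Q$, viewed as functions of the history with values in $[0,1]$. For a history $h$ that ends in $s$, let $\mathbb E_a$ average over $a\sim\pi(h)$. We abbreviate $Q(s,a)f(h,a,\cdot)$ to $Qf$, and write $\mathrm{Var}f$ for the variance of $f(h,a,\cdot)$ under $P^\star(s,a)$. The Bellman equations are
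$$v(h)=\mathbb E_a[(1-\gamma)r+\gamma P^\star v],\qquad v_Q(h)=\mathbb E_a[(1-\gamma)r+\gamma Qv_Q].$$
The first of the two lemmas is standard; see Azar et al. (2013) for the total variance argument.

**Lemma 4 (Simulation and total variance).** *We have $|V^\pi_{P^\star}-V^\pi_Q|\le\gamma H^2\,\mathbb E_{d^\pi}e_Q$ and $\sigma_\pi^2\le1$.*

*Proof.* Subtracting the Bellman equations gives $|v-v_Q|(h)\le\gamma\mathbb E_a[P^\star|v-v_Q|+e_Q]$. Iterating this proves the first claim.

By Jensen's inequality, $v(h)^2\le\mathbb E_a[1-\gamma+\gamma(P^\star v)^2]$. Hence
$$\gamma\,\mathbb E\,\mathrm{Var}(v(h_{t+1})\mid h_t,a_t)\le\gamma\mathbb Ev(h_{t+1})^2-\mathbb Ev(h_t)^2+1-\gamma.$$
Multiply by $\gamma^t$ and sum over $t$. The first two terms on the right telescope to a nonpositive number, and the rest sums to $1$. ∎

The next lemma is what allows the sharp constant and the optimal horizon to hold together. The tolerance enters with the same coefficient as in Lemma 4, while the variance is that of the true value function.

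**Lemma 5 (Tolerant simulation lemma).** *For $\tau\ge0$ and $\theta\in(0,1/6]$,*
$$V^\pi_{P^\star}-V^\pi_Q\le\gamma H^2\tau+6\theta H\sigma^2_\pi+\frac{3\gamma H^2}\theta\,\mathbb E_{d^\pi}D_{\tau,\theta}(P^\star,Q).$$

*Proof.* Write $D$ for $D_{\tau,\theta}(P^\star(s,a),Q(s,a))$. Define
$$\bar v=v_Q+\gamma H\tau,\qquad f=\min\{v,\bar v\},\qquad\Delta=v-f=(v-\bar v)_+.$$
Both $f$ and $\Delta$ take values in $[0,1]$. The Bellman equation, the inequality $\bar v\ge f$ and Lemma 1(ii) give
$$\bar v(h)=\mathbb E_a[(1-\gamma)r+\gamma(Q\bar v+\tau)]\ge\mathbb E_a[(1-\gamma)r+\gamma(P^\star f-\theta\,\mathrm{Var}f-D/\theta)].$$
Subtract this from the equation for $v$, and use $\mathrm{Var}f\le2\,\mathrm{Var}\,v+2\,\mathrm{Var}\,\Delta$. The resulting upper bound on $v-\bar v$ is nonnegative, so
$$\Delta(h)\le\gamma\,\mathbb E_a[P^\star\Delta+2\theta\,\mathrm{Var}\,\Delta+Z],\qquad Z:=2\theta\,\mathrm{Var}\,v+D/\theta.$$

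Let $\phi(y)=y+y^2$ on $[0,1]$ and $\phi(y)=3y-1$ for $y\ge1$. This function is increasing, convex and $3$-Lipschitz, with $\phi(0)=0$. It also satisfies $P^\star\phi(\Delta)=\phi(P^\star\Delta)+\mathrm{Var}\,\Delta$. Since $6\theta\le1$,
$$\phi(\Delta(h))\le\gamma\,\mathbb E_a[\phi(P^\star\Delta)+6\theta\,\mathrm{Var}\,\Delta+3Z]\le\gamma\,\mathbb E_a[P^\star\phi(\Delta)+3Z].$$
Iterating along trajectories of $\pi$ under $P^\star$, and using $\Delta\le\phi(\Delta)\le2$, we obtain
$$\mathbb E\Delta(h_0)\le3\sum_{t\ge0}\gamma^{t+1}\mathbb EZ_t=6\theta\sigma_\pi^2+\frac{3\gamma H}\theta\,\mathbb E_{d^\pi}D.$$
Finally, $V^\pi_{P^\star}-V^\pi_Q=H\,\mathbb E(v-v_Q)(h_0)\le\gamma H^2\tau+H\,\mathbb E\Delta(h_0)$. ∎
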